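# Uniform strong laws for all i.i.d. processes need not extend to ergodic processes on general measurable spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be any ergodic, Lebesgue measure preserving map of $[0,1)$. We construct, in ZFC, a set $\mathcal X\subseteq[0,1)$, equipped with its relative Lebesgue $\sigma$-field, and a countable family of sets that is Glivenko-Cantelli for *every* i.i.d. process in $\mathcal X$, yet has discrepancy one at every sample size along an $\mathcal X$-valued version of the orbit process of $T$. This strengthens a counterexample of Adams and Nobel, which concerns one i.i.d. process and one map, and it answers a question of van Handel. We also determine exactly which collections of ergodic processes with uniform marginal admit a single countable Borel family that is Glivenko-Cantelli for Lebesgue measure and has discrepancy one along all of them.

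*AMS subject classifications:* Primary 60F15; Secondary 60G10, 28E15

*Keywords and phrases:* Universal Glivenko-Cantelli class, Ergodic process, Bracketing numbers, Boolean $\sigma$-independence

## 1. Introduction and results

Let $(\mathcal X,\mathcal S)$ be a measurable space, and let $\mathbf X=X_1,X_2,\ldots$ be a stationary process with values in it. The discrepancy of a countable family $\mathcal C\subseteq\mathcal S$ along $\mathbf X$ is

$$\Delta_n(\mathcal C:\mathbf X)=\sup_{C\in\mathcal C}\left|\frac1n\sum_{i=1}^n I_C(X_i)-P(X_1\in C)\right|,$$

and $\mathcal C$ is *Glivenko-Cantelli* for $\mathbf X$ if $\Delta_n(\mathcal C:\mathbf X)\to0$ almost surely. When $\mathbf X$ is i.i.d. with marginal $\nu$ we also say that $\mathcal C$ is Glivenko-Cantelli for $\nu$. A family with this property for every probability measure $\nu$ on $\mathcal S$ is a *universal* Glivenko-Cantelli class. We call $\mathbf X$ *ergodic* if it is stationary and, for all $k$ and all $A,B$ in the product $\sigma$-field $\mathcal S^k$, the Cesàro averages in $i$ of $P(X_1^k\in A,\,X_{i+1}^{i+k}\in B)$ tend to $P(X_1^k\in A)P(X_1^k\in B)$. Here $X_i^j=(X_i,\ldots,X_j)$.

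The Glivenko-Cantelli classes of a given measure were characterized by Vapnik and Chervonenkis [13] and by Talagrand [10]. Several results carry uniform laws over to dependent data. A family of finite VC dimension is Glivenko-Cantelli for all ergodic processes (Adams and Nobel [1]). A family that is Glivenko-Cantelli for $\nu$ remains so for all beta-mixing processes with marginal $\nu$ (Nobel and Dembo [7]). Adams and Nobel [2] showed that beta-mixing cannot be weakened to ergodicity in the latter result. They found a countable family of Borel subsets of $[0,1)$ that is Glivenko-Cantelli for Lebesgue measure, but has discrepancy at least $1/2$ along almost every orbit of the von Neumann-Kakutani adding machine.

A theorem of van Handel [12] limits how far this example can be pushed. A sequence $C_1,C_2,\ldots$ is *$\sigma$-independent* on $\mathcal X$ if every $J\subseteq\mathbb N$ equals $\{j:x\in C_j\}$ for some $x\in\mathcal X$. By [12, Theorem 1.3], if $(\mathcal X,\mathcal S)$ is a standard Borel space, the following properties of a countable family $\mathcal C\subseteq\mathcal S$ are equivalent:

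- (U) $\mathcal C$ is a universal Glivenko-Cantelli class.
- (N) $\mathcal C$ contains no $\sigma$-independent sequence.
- (B) $\mathcal C$ has finite $L^1(\nu)$ bracketing numbers, at every scale, for every probability measure $\nu$.

On any measurable space, (B) and the ergodic theorem make $\mathcal C$ Glivenko-Cantelli for every ergodic process. The proofs of (U)$\Rightarrow$(N) and (N)$\Rightarrow$(B), however, need the space to be standard. Van Handel shows that it is consistent with the usual axioms of set theory (ZFC) that these implications fail on general spaces. He asks whether there are examples that require no further axioms [12, Section 1 and Appendix C].

Our main result gives such an example. It replaces the single i.i.d. process of [2] by all i.i.d. processes, the adding machine by an arbitrary ergodic transformation, and the constant $1/2$ by the largest possible value, $1$.

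Let $\lambda$ be Lebesgue measure on $[0,1)$ and let $\mathcal L$ be the $\sigma$-field of Lebesgue measurable sets. For $\mathcal X\subseteq[0,1)$ put $\mathcal L_{\mathcal X}=\{A\cap\mathcal X:A\in\mathcal L\}$. Subsets of $[0,1)$ are regarded as subsets of $\mathcal X$ by intersection.

Let $\mathcal P$ be a nonempty collection of ergodic processes in $[0,1)$ with marginal $\lambda$. Define $w_k(\mathcal P)$ to be the infimum of $\lambda^k(Q)$ over Borel sets $Q\subseteq[0,1)^k$ such that

$$P\big((Y_{i_1},\ldots,Y_{i_k})\in Q\big)=1\quad\text{for all }\mathbf Y\in\mathcal P\text{ and all }i_1,\ldots,i_k\ge1. \tag{1}$$

The infimum is attained, as (1) is preserved by countable intersections. Call $\mathcal P$ *thin* if $w_k(\mathcal P)^{1/k}\to0$, and use the same notation and terminology for a single process. Since $w_{k+1}\le w_k$, thinness follows if $w_k=0$ for one $k$.

In particular, let $T$ be any ergodic $\lambda$-preserving Borel map. Its orbit process $Y_j(x)=T^jx$ has $w_2=0$, because the graphs of the iterates of $T$ and their reflections are null sets.

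**Theorem 1.1.** *Let $\mathbf Y$ be a thin ergodic process in $[0,1)$ with marginal $\lambda$. There exist a set $\mathcal X\subseteq[0,1)$ of outer measure one and a countable family $\mathcal D$ of finite unions of dyadic intervals such that*

*(a) $\Delta_n(\mathcal D:\mathbf X)\to0$ almost surely for every i.i.d. process $\mathbf X$ with values in $(\mathcal X,\mathcal L_{\mathcal X})$;*

*(b) there is an ergodic process $\mathbf Y'$ with values in $(\mathcal X,\mathcal L_{\mathcal X})$, having the same Borel distribution as $\mathbf Y$, for which $\Delta_n(\mathcal D:\mathbf Y')=1$ almost surely for every $n\ge1$.*

*If $w_k(\mathbf Y)=0$ for some $k$, one can arrange in addition that*

*(c) no sequence in $\mathcal D$ is $\sigma$-independent on $\mathcal X$.*

Thus (U) and (N) together imply neither (B) nor the uniform ergodic theorem. By van Handel's theorem, the state space in such an example cannot be standard. Our proof relies on the Lebesgue $\sigma$-field, and we leave open whether ZFC provides an example whose $\sigma$-field is countably generated.

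The family $\mathcal D$ comes from the next result, which takes place on the Borel interval and treats many ergodic processes at once.

**Theorem 1.2.** *For a nonempty collection $\mathcal P$ of ergodic processes in $[0,1)$ with marginal $\lambda$, the following are equivalent.*

*(i) $\mathcal P$ is thin.*

*(ii) Some countable family $\mathcal D$ of Borel sets is Glivenko-Cantelli for $\lambda$ and satisfies $\Delta_n(\mathcal D:\mathbf Y)=1$ almost surely for every $\mathbf Y\in\mathcal P$ and every $n\ge1$.*

*When they hold, the members of $\mathcal D$ may be taken to be finite unions of dyadic intervals.*

A set $\mathcal X$ of outer measure one inherits a probability measure from $\lambda$. So Theorem 1.2 shows that thinness is necessary for conclusions (a) and (b) of Theorem 1.1.

As an example, a single family works for all irrational rotations, all maps $x\mapsto bx \bmod 1$ with integer $b\ge2$, and the adding machine. Indeed, each orbit of such a map lies in the rational span of $1$ and two other numbers. Hence $1$ and any three points of the orbit are linearly dependent over $\mathbb Q$, and $w_3=0$.

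On the other hand, no single family has discrepancy one for all ergodic transformations while being Glivenko-Cantelli for $\lambda$. To see this, let $T$ be the adding machine and $k=2^r$. The points $Tx,\ldots,T^kx$ occupy the $k$ different dyadic intervals of length $1/k$. Let $g$ rotate each of these intervals within itself by an independent uniform amount, as in stratified sampling. If $Q$ satisfies (1) for the orbit processes of all the maps $gTg^{-1}$, then by Fubini's theorem $Q$ contains almost every $k$-tuple having one coordinate in each interval. Therefore $w_k\ge k!/k^k\ge e^{-k}$.

The last result settles the implication (U)$\Rightarrow$(N), and explains why Theorem 1.1 passes to a subset of the interval.

**Theorem 1.3.** *The following statements are equivalent.*

*(i) $\lambda$ has no countably additive extension to all subsets of $[0,1)$.*

*(ii) Some countable universal Glivenko-Cantelli class on $([0,1),\mathcal L)$ fails to be Glivenko-Cantelli for an ergodic process with marginal $\lambda$.*

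*(iii) On some measurable space, a $\sigma$-independent sequence of measurable sets is a universal Glivenko-Cantelli class.*

Statement (i) follows from the continuum hypothesis. Its negation is consistent with ZFC if the existence of a measurable cardinal is (Solovay [8]). Granting this consistency, van Handel's question has a positive answer for (U)$\Rightarrow$(B) and (N)$\Rightarrow$(B), and a negative one for (U)$\Rightarrow$(N). The implication (i)$\Rightarrow$(iii) is essentially an observation from [12]. That a large $\sigma$-field can create universal classes by leaving few measures is also seen in Dudley, Giné and Zinn [4].

The members of $\mathcal D$ are small neighborhoods of finite pieces of trajectories. They serve as a countable substitute for the uncountable family of rotation orbits considered in [1], and the $k$th roots in the definition of thinness are modeled on Talagrand's conditions [10]. The space $\mathcal X$ is assembled from as few trajectories as is compatible with outer measure one. An argument of Grzegorek [5] then shows that every measure on $\mathcal L_{\mathcal X}$ is the sum of a discrete and an absolutely continuous part. Part (c) requires a transfinite selection of the trajectories, based on a theorem of Mycielski [6].

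We use throughout the following consequence of the subadditive ergodic theorem (see Steele [9]). For an i.i.d. process $\mathbf X$ and a countable family $\mathcal C$,

$$\Delta_n(\mathcal C:\mathbf X)\ \longrightarrow\ \inf_{l\ge1}E\,\Delta_l(\mathcal C:\mathbf X)\quad\text{almost surely and in mean.} \tag{2}$$

*Proof of Theorem 1.2.* Write $w_k=w_k(\mathcal P)$, and let $\mathbf X$ be i.i.d. with marginal $\lambda$.

Assume (i). For each $k$ choose a Borel set $Q_k$ of measure $w_k$ satisfying (1). Choose relatively open subsets $O_{k,1}\supseteq O_{k,2}\supseteq\cdots\supseteq Q_k$ of $[0,1)^k$ with $\lambda^k(O_{k,m})\le w_k+1/m$. Let $\mathcal D_m$ consist of the unions $C$ of at most $m$ half-open dyadic intervals such that

$$\lambda(C)\le 1/m\qquad\text{and}\qquad C^k\subseteq O_{k,m}\ \text{ for }k=1,\ldots,m. \tag{3}$$

The family $\mathcal D=\bigcup_m\mathcal D_m$ is countable.

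Let $\mathbf Y\in\mathcal P$. Almost surely $(Y_{i_1},\ldots,Y_{i_k})\in Q_k$ for all $k$ and all indices. Fix such an outcome, let $m\ge n$, and put $F=\{Y_1,\ldots,Y_n\}$. For each $k\le m$ the finite set $F^k$ lies in the open set $O_{k,m}$. So for large $l$ the union of the dyadic intervals of length $2^{-l}$ that meet $F$ belongs to $\mathcal D_m$. This gives $\Delta_n(\mathcal D:\mathbf Y)\ge1-1/m$. Letting $m\to\infty$, we obtain $\Delta_n(\mathcal D:\mathbf Y)=1$.

To treat $\mathbf X$, fix an integer $r\ge1$. By thinness there is a $k$ with $w_k<(2er)^{-k}$ and $2^{-k}\le1/r$. Choose $M\ge\max(k,r)$ with $\lambda^k(O_{k,M})\le(2er)^{-k}$. Put $n=rk$ and $\mathcal E=\bigcup_{m\ge M}\mathcal D_m$. If a member of $\mathcal E$ contains $X_i$ for $k$ different indices $i\le n$, then by (3) the corresponding $k$-tuple lies in $O_{k,M}$. The probability of this is at most

$$\binom nk(2er)^{-k}\le(er)^k(2er)^{-k}\le 1/r.$$

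Otherwise every member of $\mathcal E$ has both relative frequency and measure in $[0,1/r]$. Hence $E\,\Delta_n(\mathcal E:\mathbf X)\le2/r$, and by (2) the limiting discrepancy of $\mathcal E$ is at most $2/r$. The other members of $\mathcal D$ are unions of at most $M$ intervals, so their discrepancy tends to zero by the classical Glivenko-Cantelli theorem. As $r$ is arbitrary, (ii) follows.

Now assume (ii). Adding complements to $\mathcal D$ changes no discrepancy, so suppose that $\mathcal D$ is closed under complements. Call a finite set *captured* if it is contained in members of $\mathcal D$ of arbitrarily small measure. The $k$-tuples whose coordinates form a captured set make up the Borel set

$$Q_k=\bigcap_{m\ge1}\ \bigcup\{C^k:C\in\mathcal D,\ \lambda(C)\le1/m\}.$$

Relative frequencies at time $n$ are multiples of $1/n$, so $\Delta_n(\mathcal D:\mathbf Y)=1$ forces $\{Y_1,\ldots,Y_n\}$ to be captured. Subsets of captured sets are captured. Thus $Q_k$ satisfies (1), and $w_k\le\lambda^k(Q_k)$.

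Let $Z$ be the largest size of a set $I\subseteq\{1,\ldots,k\}$ for which $\{X_i:i\in I\}$ is captured. Then

$$Z\le k\,\Delta_k(\mathcal D:\mathbf X)\qquad\text{and}\qquad P(Z=k)=\lambda^k(Q_k).$$

Let $Z_i$ be the same maximum over sets $I$ omitting $i$, which does not depend on $X_i$. We have $0\le Z-Z_i\le1$, and $Z_i=Z$ for $i$ outside a fixed maximizing set, so $\sum_i(Z-Z_i)\le Z$. Boucheron, Lugosi and Massart [3] proved that a nonnegative function of independent variables with these two properties satisfies $\log Ee^{tZ}\le(e^t-1)EZ$ for $t>0$. Markov's inequality now gives

$$w_k^{1/k}\le\exp\big\{(e^t-1)\,E\,\Delta_k(\mathcal D:\mathbf X)-t\big\}.$$

Letting $k\to\infty$ and then $t\to\infty$ proves (i). $\square$

Two lemmas are needed for Theorem 1.1. The first is a routine application of symmetrization.

**Lemma 1.4.** *Let $\mathcal D$ be a countable Borel family that is Glivenko-Cantelli for $\lambda$. Then $\mathcal D$ is Glivenko-Cantelli for every Borel probability measure $\nu$ on $[0,1)$ that is the sum of a discrete and an absolutely continuous measure.*

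*Proof.* For a finite list of points define

$$R(x_1,\ldots,x_n)=E\sup_{C\in\mathcal D}\Big|\sum_{i=1}^n\varepsilon_iI_C(x_i)\Big|,$$

where the $\varepsilon_i$ are independent random signs. This quantity is at most $n$, and it is subadditive when the list is split into parts. By Jensen's inequality it does not increase when entries are deleted. For any i.i.d. process $\mathbf X$, the symmetrization inequalities [11, Section 2.3] give

$$\tfrac12E\,\Delta_n(\mathcal D:\mathbf X)\le n^{-1}ER(X_1^n)\le2E\,\Delta_n(\mathcal D:\mathbf X)+n^{-1/2}.$$

By (2), the Glivenko-Cantelli property is therefore equivalent to $ER(X_1^n)=o(n)$.

Let $\mathbf X$ have marginal $\nu$ and fix $\delta>0$. Choose a finite set $F$ and a disjoint Borel set $G$, on which $\nu$ has a bounded density, such that $\nu(F\cup G)>1-\delta$. Sample points outside $F\cup G$ contribute at most $\delta n$ to $ER(X_1^n)$. Those in $F$ contribute at most $|F|\sqrt n$. If $\nu(G)>0$, those in $G$ contribute at most $ER(V_1^n)$, where the $V_i$ are i.i.d. with law $\nu(\cdot\mid G)$.

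Let the integer $L$ bound the density of $V_1$. Generate the $V_i$ by rejection sampling from i.i.d. uniform variables $U_i$, with overall acceptance probability $1/L$. With probability tending to one, $V_1^n$ is a sublist of $U_1^{2Ln}$. Hence $ER(V_1^n)\le ER(U_1^{2Ln})+o(n)=o(n)$. It follows that $\limsup_n n^{-1}ER(X_1^n)\le\delta$, and $\delta$ was arbitrary. $\square$

Let $\mathfrak c$ be the cardinality of the continuum. Let $\kappa$ be the least cardinality of a subset of $[0,1)$ that is not Lebesgue null, so that $\aleph_1\le\kappa\le\mathfrak c$. Call a set *measure-free* if the only finite measure that is defined on all its subsets and vanishes on points is zero. Part (a) of the next lemma is classical, and part (b) follows from Grzegorek [5]. We include the short proofs.

**Lemma 1.5.** *(a) Let $|S|\le\mathfrak c$, and let $\mu$ be a probability measure on all subsets of $S$ that vanishes on points. Then some map $f:S\to[0,1)$ has distribution $\lambda$ under $\mu$.*

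*(b) Every set of cardinality at most $\kappa$ is measure-free.*

*Proof.* For (a), take an injection of $S$ into $[0,1)$. Its distribution function is continuous, so composing the two gives a uniformly distributed map. Redefine this map to be $0$ on the null set where it equals $1$.

Suppose (b) fails, and let $\gamma\le\kappa$ be the least cardinal that is not measure-free. Let $\mu$ be a probability measure on all subsets of $\gamma$ that vanishes on points, and take $f$ from (a). By minimality of $\gamma$, proper initial segments of $\gamma$ are $\mu$-null.

For $\alpha<\gamma$ the set $\{f(\beta):\beta<\alpha\}$ has cardinality less than $\kappa$. It is therefore contained in an open set $U_\alpha\subseteq\mathbb R$ of Lebesgue measure at most $1/2$. With $J$ ranging over open intervals with rational endpoints, the set

$$A=\{(\alpha,\beta):f(\beta)\in U_\alpha\}=\bigcup_J\ \{\alpha:J\subseteq U_\alpha\}\times f^{-1}(J)$$

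is product measurable. For fixed $\alpha$ its section has measure at most $1/2$. For fixed $\beta$ its section contains every $\alpha>\beta$, and so has measure one. This contradicts Fubini's theorem. $\square$

*Proof of Theorem 1.1.* Let $\mathcal D=\bigcup_m\mathcal D_m$ be the family defined by (3) for $\mathcal P=\{\mathbf Y\}$, and let $\pi$ be the distribution of $\mathbf Y$ on $\Omega=[0,1)^{\mathbb N}$. We work with a set $\Omega_0\subseteq\Omega$ such that

$$\Omega_0\text{ has $\pi$-outer measure one}\qquad\text{and}\qquad|\Omega_0|\le\kappa. \tag{4}$$

Such sets exist. The rational translates, modulo one, of a non-null set of cardinality $\kappa$ have a union of cardinality $\kappa$ and outer Lebesgue measure one. The image of this union under a Borel map $[0,1)\to\Omega$ carrying $\lambda$ to $\pi$ satisfies (4).

Given any $\Omega_0$ satisfying (4), define

$$\mathcal X=\{\omega_j:\omega\in\Omega_0,\ j\ge1\}.$$

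Then $|\mathcal X|\le\kappa$. If a Borel set $B$ contains $\mathcal X$, then $\{\omega:\omega_1\in B\}$ contains $\Omega_0$, so $\lambda(B)=1$. Thus $\mathcal X$ has outer measure one.

To prove (a), let $\mathbf X$ be i.i.d. with marginal $\nu$ on $\mathcal L_{\mathcal X}$. Let $\nu_c$ be what remains of $\nu$ after its point masses are removed. If $N$ is Lebesgue null, then every subset of $N\cap\mathcal X$ belongs to $\mathcal L_{\mathcal X}$. Lemma 1.5(b) therefore gives $\nu_c(N\cap\mathcal X)=0$. So the Borel distribution of $X_1$ in $[0,1)$ is the sum of a discrete and an absolutely continuous measure. Since $\mathcal D$ is Glivenko-Cantelli for $\lambda$, Lemma 1.4 yields (a).

To prove (b), let $\bar\pi$ be the completion of $\pi$. By (4), the formula $\pi_0(A\cap\Omega_0)=\bar\pi(A)$ defines a probability measure on the traces of the $\bar\pi$-measurable sets. Put $Y'_j(\omega)=\omega_j$ for $\omega\in\Omega_0$. Each coordinate has distribution $\lambda$ under $\pi$, so $Y_j'$ is measurable as a map into $(\mathcal X,\mathcal L_{\mathcal X})$. The Borel distribution of $\mathbf Y'$ is $\pi$, and hence $\Delta_n(\mathcal D:\mathbf Y')=1$ almost surely for every $n$.

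Stationarity and ergodicity must be checked for the larger $\sigma$-field. For each $A$ in the product $\sigma$-field $\mathcal L_{\mathcal X}^k$ there are a Borel set $B\subseteq[0,1)^k$ and a Borel null set $N\subseteq[0,1)$ such that $A$ and $B$ agree on $(\mathcal X\setminus N)^k$. This holds because the sets with this property form a $\sigma$-field containing the rectangles. Almost surely no $Y'_j$ lies in $N$, so $A$ may be replaced by $B$ at all times simultaneously. Both properties therefore pass from $\mathbf Y$ to $\mathbf Y'$.

It remains to arrange (c) when $w_k(\mathbf Y)=0$. A set carrying a $\sigma$-independent sequence has at least $\mathfrak c$ points, so (c) is automatic if $\kappa<\mathfrak c$. Suppose that $\kappa=\mathfrak c$. Then every subset of $\Omega$ of outer measure one satisfies (4), and we may choose $\Omega_0$ freely among these.

Let $N_k=\bigcap_mO_{k,m}$, which is $\lambda^k$-null. Call a sequence $(C_j)$ *fine* if $C_j\in\mathcal D_{m_j}$ for some integers $m_j\to\infty$. If $(C_j)$ is fine and $J\subseteq\mathbb N$ is infinite, then (3) shows that $H=\bigcap_{j\in J}C_j$ satisfies

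$$H^k\subseteq N_k. \tag{5}$$

We use Mycielski's theorem [6] in the following form. If $\rho$ is a nonatomic probability measure on a standard Borel space and $A$ is a $\rho^k$-null set, then there is a set of cardinality $\mathfrak c$ no $k$ distinct elements of which form a tuple in $A$.

The measure $\pi$ is nonatomic, and the set

$$A=\bigcup_{i_1,\ldots,i_k\ge1}\big\{(\omega^1,\ldots,\omega^k)\in\Omega^k:(\omega^1_{i_1},\ldots,\omega^k_{i_k})\in N_k\big\}$$

is $\pi^k$-null. For a Borel set $K\subseteq\Omega$ with $\pi(K)>0$, apply the theorem to $\pi(\cdot\mid K)$ on $K$. We obtain a set $W(K)\subseteq K$ of cardinality $\mathfrak c$ such that any $H$ satisfying (5) is visited by at most $k-1$ of the sequences in $W(K)$.

List the Borel sets of positive $\pi$-measure as $K_\alpha$, and the fine sequences as $(C_j^\alpha)_{j\ge1}$, for $\alpha<\mathfrak c$. We choose infinite sets $J_\alpha\subseteq\mathbb N$ and points $\omega^\alpha\in K_\alpha$ by transfinite recursion. Stage $\alpha$ has two steps.

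1. The sequences $\omega^\beta$ with $\beta<\alpha$ have fewer than $\mathfrak c$ coordinates in all. Choose an infinite set $J_\alpha$ that differs from $\{j:x\in C^\alpha_j\}$ for each of these coordinates $x$. Put $H_\alpha=\bigcap_{j\in J_\alpha}C_j^\alpha$.
2. By (5), fewer than $\mathfrak c$ members of $W(K_\alpha)$ visit $\bigcup_{\beta\le\alpha}H_\beta$. Let $\omega^\alpha$ be a member that does not.

The set $\Omega_0=\{\omega^\alpha:\alpha<\mathfrak c\}$ meets every Borel set of positive measure, so it satisfies (4). For each $\alpha$, no point $x$ of the resulting space $\mathcal X$ has $\{j:x\in C_j^\alpha\}=J_\alpha$. Step 1 excludes the coordinates of $\omega^\beta$ for $\beta<\alpha$, and step 2 excludes them for $\beta\ge\alpha$. Hence no fine sequence is $\sigma$-independent on $\mathcal X$.

A sequence drawn from a single $\mathcal D_m$ is not $\sigma$-independent either. Its first $j$ terms cut $[0,1)$ into at most $2mj+1$ intervals, and this is less than $2^j$ for large $j$. Every sequence in $\mathcal D$ has a subsequence of one of these two kinds. Since $\sigma$-independence passes to subsequences, (c) follows. $\square$

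*Proof of Theorem 1.3.* Assume (i). Every set of cardinality at most $\mathfrak c$ is then measure-free, since otherwise the image measure under the map $f$ of Lemma 1.5(a) would extend $\lambda$ to all subsets of $[0,1)$. The proof of Theorem 1.1(a) now applies with $\mathcal X=[0,1)$. Taking for $\mathbf Y$ the orbit process of the adding machine on $([0,1),\mathcal L,\lambda)$ gives (ii).

Moreover, every probability measure on the power set of $\{0,1\}^{\mathbb N}$ is discrete. So every countable family on this space is a universal Glivenko-Cantelli class. The sets $\{u:u_j=1\}$ are $\sigma$-independent, which gives (iii).

Conversely, suppose that $\mu$ extends $\lambda$ to all subsets of $[0,1)$. Let $(C_j)$ be a $\sigma$-independent sequence of measurable sets in any space $(\mathcal X,\mathcal S)$. For $t\in[0,1)$ choose a point $x(t)$ that lies in $C_j$ exactly when the $j$th binary digit of $t$ is $1$. Then $\nu(A)=\mu\{t:x(t)\in A\}$ is a probability measure on $\mathcal S$ under which the $C_j$ are independent and have measure $1/2$.

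If $\mathbf X$ is i.i.d. with marginal $\nu$, then for each $n$ the events $\{X_1,\ldots,X_n\in C_j\}$, $j\ge1$, are independent and have probability $2^{-n}$. Almost surely one of them occurs, so the discrepancy is at least $1/2$ for every $n$. Thus (iii) fails.

Finally, let $\mathcal D\subseteq\mathcal L$ be a countable family that is not Glivenko-Cantelli for some ergodic process $\mathbf Y$ with marginal $\lambda$. Choose a Borel set $B$ of measure one such that $C\cap B$ is Borel for every $C\in\mathcal D$. Almost surely $\mathbf Y$ stays in $B$, so the traces of $\mathcal D$ on this standard Borel space violate (B). By van Handel's theorem they contain a $\sigma$-independent sequence. The corresponding members of $\mathcal D$ are $\sigma$-independent on $[0,1)$. As (iii) fails, $\mathcal D$ is not a universal Glivenko-Cantelli class on $([0,1),\mathcal L)$. Thus (ii) fails as well. $\square$
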